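# Population Optimal-Transport Couplings Remove the Information Exponent in Multi-Index Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching with independently paired noise and data finds hidden non-Gaussian directions slowly when the data match many Gaussian moments. We show that this slowdown depends on the coupling. Our targets have an arbitrary centered sub-Gaussian law on an unknown $k$-dimensional subspace of $\mathbb R^d$ and an independent standard Gaussian component outside it. We study population gradient flow for a predictor whose linear features are shared across flow times and whose smoothed nonparametric head is refitted exactly.

Under the population optimal-transport (OT) coupling, or its entropic version at any finite regularization, all features are learned in time $\Theta(\log d)$. This holds for every fixed law on the subspace and every window of flow times. Under independent coupling, the same flow needs time $\Omega(d^{m-2})$ when the moments of degree below $m$ are Gaussian. For identity covariance, unregularized OT and uniform flow times, the bound is uniform over targets with a given sub-Gaussian constant. The sampling ODE then reaches Wasserstein error $\epsilon$ in training time $\mathrm{poly}(k/\epsilon)\log d$, whereas independent coupling can require $d^{\Omega(1/\epsilon)}$. For identity covariance, a two-stage least-squares fit also succeeds with $O(d)$ OT pairs. All results take the coupling as given and do not include the cost of computing it.

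## 1 Introduction

Conditional flow matching trains a velocity field by regression on segments that connect a noise sample to a data sample (Lipman et al., 2023). The *coupling* is the rule that decides which two samples are connected. The usual choices are independent pairing and optimal transport, possibly with entropic regularization (Pooladian et al., 2023; Tong et al., 2024). All of them lead to the same target when the regression is solved exactly, but the regression problems differ.

Under independent coupling, finding a hidden direction has a cost that is polynomial in the dimension. The degree of the polynomial is set by the first non-Gaussian moment, the *information exponent* (Bardone et al., 2026). Anonymous (2026) compared the two couplings for one hidden direction, one cubic neuron and one flow time. There, OT avoids a slowdown near the data endpoint, but both couplings have the same dependence on dimension. That work leaves open features that are invisible in the covariance, interacting features, weights shared across flow times, and guarantees for generation.

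These problems lead to one question. Can a coupling change how the difficulty of feature learning grows with dimension?

We show that OT removes the polynomial growth altogether in a multi-index model, for a predictor that passes its input through a few shared linear features. Our contributions are as follows.

- Under OT with any finite entropic regularization, an exact matrix identity relates the linear part of the velocity to the energy of its nonlinear part (Proposition 1). For identity covariance, every feature therefore appears at degree one, however many moments are Gaussian.
- With an exactly refitted head, population gradient flow recovers all features in time $\Theta(\log d)$, for every fixed centered sub-Gaussian feature law and every time window. Independent coupling needs $\Omega(d^{m-2})$ when moments below degree $m$ are Gaussian (Theorem 1). Feature recovery also controls the error of the sampling ODE.
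- For identity covariance, unregularized OT and uniform flow times, the constants are polynomial and require no lower bound on feature strength (Theorem 2).
- For identity covariance, two least-squares fits give accurate generation from $O(d)$ pairs, at fixed accuracy and feature law. Any coupling of nearly optimal cost suffices (Theorem 3).

## 2 Related Work

**Flow matching and coupling.** The closest work is Anonymous (2026), from which we take the comparison of couplings on a hidden-feature target, the Gaussian baseline and the notion of nonlinear signal energy. Its predictor contains an unrestricted trainable linear map. That map absorbs the degree-one signal that drives our results. Fukumizu et al. (2026) and Boïté et al. (2026) study the convergence of minibatch OT to population OT.

**Feature learning.** Information and leap exponents govern gradient methods in index models (Ben Arous et al., 2021; Abbe et al., 2023). Bardone et al. (2026) and Wang (2026) develop counterparts for denoising. In supervised problems, label transformations and batch reuse can lower these exponents (Damian et al., 2024; Dandi et al., 2024). For unpaired data with a hidden direction, the barrier extends to statistical-query algorithms (Diakonikolas et al., 2017). Our training model follows Bietti et al. (2023), who refit a nonparametric head and find polynomially long plateaus for Gaussian inputs. Our inputs are not Gaussian, so we use the derivative of the estimation error in a Gaussian channel (Guo et al., 2011) in place of their Hermite description of the loss.

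**Structure of optimal transport.** The target is a spiked transport model (Niles-Weed & Rigollet, 2022), and Paty & Cuturi (2019) use the displacement covariance to find subspaces. Proposition 1 combines the covariance formula for entropic potentials (see Chewi & Pooladian, 2023) with Gaussian integration by parts. Without regularization it refines the bound of Gelbrich (1990). Our use of convexity to pass from potentials to gradients follows ideas in Delalande & Mérigot (2023) and Li & Nochetto (2021).

## 3 Feature Learning under OT and Independent Couplings

We first identify the signal that OT creates, and then follow it through training and sampling.

### 3.1 Problem setup

**Couplings.** The source is $P_0=\mathcal N(0,I_d)$. For $\lambda\in[0,\infty)$, let $\pi_\lambda$ be the coupling of $P_0$ and $P_1$ that minimizes

$$\mathbb E_\pi\tfrac12\|X_1-X_0\|^2+\lambda\,\mathrm{KL}(\pi\,\|\,P_0\otimes P_1).$$

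Independent coupling is $\pi_\infty=P_0\otimes P_1$. The input is $X_t=(1-t)X_0+tX_1$ and the label is $U=X_1-X_0$. We write $\mathcal W_2$ for the quadratic Wasserstein distance, $\|\cdot\|_q$ for $L^q$ norms, and $C$ for absolute constants. For matrices, $\|\cdot\|$ is the operator norm.

**Target model.** Let $A\in\mathbb R^{d\times k}$ have orthonormal columns, with orthogonal complement $A_\perp$. Under $P_1$, the vector $A^\top X_1$ has law $\nu$, and $A_\perp^\top X_1$ is an independent standard Gaussian.

**Assumption 3.1.** The law $\nu$ is centered, and $\int e^{u\cdot x}\,d\nu(x)\le e^{K^2\|u\|^2/2}$ for all $u$, where $K\ge1$.

This assumption holds throughout. A unit vector $f$ is a *Gaussian factor* of a law if the coordinate along $f$ is standard Gaussian and independent of the orthogonal coordinates. We call $\nu$ *irreducible* if it has no Gaussian factor. When $P_1\ne P_0$, this can be arranged by moving such factors into $A_\perp$.

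**Gaussian baseline.** Let $c>0$ solve $c^2+\lambda c=1$, and set $c=0$ for $\lambda=\infty$. This is the correlation that $\pi_\lambda$ gives to two standard Gaussians. Define

$$\sigma_t^2=1-2(1-c)t(1-t),\qquad \ell_t=\sigma_t'/\sigma_t,\qquad R_t=U-\ell_tX_t.$$

If $P_1=P_0$, the population velocity is $\ell_tx$.

**Predictor and training.** Let $W\in\mathbb R^{d\times p}$ have orthonormal columns, with $p\ge k$. For a smoothing level $\tau\in(0,1]$ and independent $\zeta\sim\mathcal N(0,I_p)$, the predictor is

$$\widehat v(x,t)=\ell_tx+g\big(W^\top x/\sigma_t+\tau\zeta,\ t\big).\tag{1}$$

Put $Y_t=W^\top X_t/\sigma_t+\tau\zeta$. The head is the exact least-squares fit $g(y,t)=\mathbb E[R_t\mid Y_t=y]\in\mathbb R^d$. For a distribution $\mu$ of flow times in $[0,1]$, the loss is

$$\mathcal J(W)=\tfrac12\int\mathbb E\|R_t-g(Y_t,t)\|^2\,d\mu(t).$$

The features $W_s$ follow the gradient flow of $\mathcal J$ on the Stiefel manifold, with the Euclidean metric and uniformly random $W_0$. With $P^\perp=I-WW^\top$, define

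$$\mathrm{err}(W)=\|P^\perp A\|_F^2,\qquad T_\theta=\inf\{s\ge0:\mathrm{err}(W_s)\le\theta\}.$$

**Sampling.** Draw $x_0\sim P_0$ and $\zeta$ once, and solve $dx_t/dt=\widehat v(x_t,t)$ on $[0,1]$. The head is fitted at every $t$, even if the features were trained on a smaller window. Let $\widehat P_W$ be the law of $x_1$.

### 3.2 How OT moves nonlinear signal to degree one

Let $\Sigma=\mathrm{Cov}(X_1)$, $M=\mathbb E[X_1X_0^\top]$ and

$$\mathcal E=\mathrm{Cov}\big(\mathbb E[X_1\mid X_0]-MX_0\big).$$

The trace of $\mathcal E$ is the nonlinear signal energy at $t=0$.

**Proposition 1 (Linear and nonlinear signal).** *Let $\lambda<\infty$. For any centered sub-Gaussian target, $M$ is symmetric positive semidefinite and*

$$\Sigma=M^2+\lambda M+\mathcal E.\tag{2}$$

*A unit vector $f$ is a Gaussian factor if and only if $Mf=cf$ and $f^\top\Sigma f=1$. In our model, if $\Sigma=I$, then*

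$$\Delta:=cI-M=A\Delta_AA^\top,\qquad 0\preceq\Delta_A\preceq I,$$

*and $\Delta_A\succ0$ when $\nu$ is irreducible.*

*Sketch of the derivation.* Optimality makes the mean conditional covariance of $X_1$ given $X_0$ equal to $\lambda M$. The total covariance is fixed, so nonlinear energy must reduce $M$. A direction without nonlinear energy splits the transport potential, and hence the target. See Appendix A.1. □

Under independent coupling, $M=0$ for every target, so this signal is absent.

### 3.3 Learning all features

Proposition 1 describes the start of training. It does not exclude later plateaus, since a nonlinear function of the learned features could explain away the signal of the others. The next theorem excludes them, for any covariance.

**Theorem 1 (Feature-learning time).** *Fix an irreducible $\nu$, $p\ge k\ge1$, $\lambda$, $\mu$, $\tau$, and $\theta,\delta\in(0,1)$. There are $c_0,C_0,d_0>0$, depending only on these, such that (a) and (b) hold with probability at least $1-\delta$ when $d\ge d_0$.*

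*(a) If $\lambda<\infty$ and $\mu$ has infinite support, then*

$$c_0\log d\le T_\theta\le C_0\log d,\qquad \mathrm{err}(W_s)\le C_0\,d\,e^{-c_0s}\quad(s\ge0).$$

*(b) If $\lambda=\infty$ and $\nu$ has the standard Gaussian moments of all degrees below $m\ge3$, then $T_\theta\ge c_0d^{m-2}$.*

*(c) For every $W$ and $\lambda$, the sampling ODE almost surely exists on $[0,1]$, and*

$$\mathcal W_2(\widehat P_W,P_1)\le2\tau\sqrt p+CK\sqrt{k\,\mathrm{err}(W)}.$$

*Sketch of the derivation.* The head observes the hidden coordinates through a Gaussian channel, and a less noisy channel cannot increase the loss. Consequently, the overlap $Q=A^\top WW^\top A$ satisfies

$$\tfrac{d}{ds}\operatorname{tr}(Q^{-1}-I)=-2\operatorname{tr}\big((Q^{-1}-I)\,G(Q)\big),$$

where $G\succeq0$ does not depend on $d$. A null vector of $G$ makes a conditional covariance vanish on the support of $\mu$, and by analyticity at all flow times. Its value and first derivative at $t=0$ give the two conditions for a Gaussian factor in Proposition 1. Thus $G$ is uniformly positive definite under OT. Under independent coupling, $G=O(\|Q\|^{m-2})$. See Appendices A.2–A.5 and B.1. □

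Part (a) includes arbitrarily narrow windows next to the data endpoint, with constants depending on the window. The condition on $\mu$ cannot simply be dropped. Take $\lambda=0$, $\mu=\delta_0$, and the one-dimensional transport map $x+\frac12(\sin x-e^{-1/2}x)$. Then $G(0)=0$, and the displayed equation gives $T_\theta/\log d\to\infty$.

### 3.4 Bounds that are uniform over targets

The constants in Theorem 1 come from compactness. For identity covariance we can make them polynomial, even when some features are arbitrarily weak.

**Theorem 2 (Time to accurate generation).** *Let $\mu$ be uniform on $[0,1]$, $p\ge k$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$.*

*(a) Let $\lambda=0$. There is $\tau\ge(\epsilon/(Kp))^C$, depending only on $K,p,\epsilon$, such that the following holds for every $\nu$ with identity covariance. With probability at least $1-\delta$,*

$$\mathcal J(W_s)\le\epsilon^2\quad\text{and}\quad\mathcal W_2(\widehat P_{W_s},P_1)\le\epsilon$$

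*for all $s\ge0$ outside a set of Lebesgue measure at most $(Kp/\epsilon)^C\log(2d/\delta)$.*

*(b) Let $\lambda=\infty$ and $j=\lfloor1/(7\epsilon)\rfloor\ge2$. There is a unit-variance $\nu$ with $k=K=1$ such that, for every fixed $p,\tau$ and all large $d$, with probability at least $1-\delta$,*

$$\mathcal W_2(\widehat P_{W_s},P_1)>\epsilon\quad\text{for all }s<c_0d^{2j-2}.$$

*Here $c_0>0$ does not depend on $d$.*

*Sketch of the derivation.* The potential $\log\det Q$ is nondecreasing, and its total increase is logarithmic in $d$. It increases at a polynomial rate whenever the displacement has appreciable energy outside the learned subspace. Once that energy is small, convexity shows that the transport map also depends little on inputs outside the subspace. See Appendix B. □

### 3.5 Finitely many pairs

Given $2n$ independent pairs, we fit the model in two stages.

1. On the first $n$ pairs, regress $R_1$ on $X_1$ over linear maps of rank at most $p$. This is the loss at the data endpoint with a linear head and no smoothing. Choose $W$ whose span contains the row space of the solution.
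2. On the other $n$ pairs, minimize the empirical loss of (1) at every $t$, averaged over $\zeta$, over heads with values in $\mathrm{span}(W)$. Use $\tau=\epsilon/(8\sqrt p)$.

The first stage is a singular value decomposition, and the second is a kernel-weighted average of labels. Let $\widehat P$ be the law produced by the resulting ODE.

**Theorem 3 (Linear sample size).** *Let $\Sigma=I$, $p\ge k$ and $\epsilon\in(0,1/2]$. Then $\mathcal W_2(\widehat P,P_1)\le\epsilon$ with probability at least $0.9$ in each of the following cases.*

*(a) The pairs have law $\pi_\lambda$ with $\lambda<\infty$, $\nu$ is irreducible, $\gamma>0$ is the least eigenvalue of $\Delta_A$, and*

$$n\ge CK^6kd/(\gamma\epsilon)^2+(Kp/\epsilon)^{Cp}.$$

*(b) The baseline uses $c=1$, the pairs come from any coupling with*

$$\mathbb E\|X_1-X_0\|^2\le\mathcal W_2^2(P_0,P_1)+(\epsilon/(Kp))^C,$$

*and $n\ge(Kp/\epsilon)^Cd+(Kp/\epsilon)^{Cp}$.*

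*Sketch of the derivation.* The population regression matrix at $t=1$ is $\Delta$, and $O(d)$ pairs estimate it in operator norm. The remaining problem is $p$-dimensional. See Appendix C. □

## 4 Discussion and Limitations

**Conclusions.** In this model, the information exponent matters only at the end $\lambda=\infty$ of the family of entropic couplings. For every finite $\lambda$, features shared over a time window are learned in logarithmic time, whatever their interactions and moments. When $\lambda=0$, the labels lie in the feature subspace, so an estimator designed for this model could read it off directly. Our results show that gradient flow on the regression loss finds it too. They also cover $\lambda>0$, where labels are noisy in all Gaussian directions.

**Limitations.** Theorems 1 and 2 use population gradients and an exactly refitted head. They do not analyze simultaneous updates of a finite network. Theorem 3 uses finite data but a two-stage fit. We work in the coordinates of the data subspace and do not study the recovery of a support of growing codimension.

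The coupling is given to the learner. Lower bounds for unpaired data (Diakonikolas et al., 2017; Bruna et al., 2021) indicate that producing such pairs cannot be cheap in general. In particular, we claim no such speedup for minibatch OT with polynomial batch size.

## A Proofs for Feature Learning

### A.1 Proof of Proposition 1

We use two standard descriptions of the unique optimizer. For $\lambda=0$, $X_1=\nabla\phi(X_0)$ for a convex $\phi$ (Brenier, 1991). For $\lambda>0$, it is the coupling whose density relative to $P_0\otimes P_1$ has the form $\exp\{(x\cdot y-\phi(x)-\tilde\phi(y))/\lambda\}$ (Nutz, 2022).

**Product structure.** The cost is additive over orthogonal blocks, and relative entropy with respect to a product measure is superadditive. If both marginals split over two blocks, the optimizer is therefore the product of the two optimizers. On a standard Gaussian block it is Gaussian with correlation $c$, because $c/(1-c^2)=1/\lambda$ when $\lambda>0$.

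**The identity.** For $\lambda>0$, the marginal constraint gives

$$\phi(x)=\lambda\log\int e^{(x\cdot y-\tilde\phi(y))/\lambda}\,dP_1(y).$$

This function is convex and finite almost everywhere, hence finite and smooth everywhere. Moreover,

$$\mathbb E[e^{u\cdot X_1}\mid X_0=x]=e^{(\phi(x+\lambda u)-\phi(x))/\lambda}.\tag{3}$$

Thus $\nabla\phi=\mathbb E[X_1\mid X_0]$ and $\lambda\nabla^2\phi=\mathrm{Cov}(X_1\mid X_0)$. Gaussian integration by parts gives $M=\mathbb E\nabla^2\phi\succeq0$. For $\lambda=0$, this formula holds with the distributional Hessian. In both cases $\mathbb E\,\mathrm{Cov}(X_1\mid X_0)=\lambda M$ and $\mathrm{Cov}(\nabla\phi(X_0))=M^2+\mathcal E$. Adding them proves (2).

**Gaussian factors.** A Gaussian factor satisfies both conditions by the product structure. Conversely, the conditions and (2) give $f^\top\mathcal Ef=1-c^2-\lambda c=0$. Hence $\partial_f\phi(x)=c\,f\cdot x$, and

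$$\phi(x)=\tfrac c2(f\cdot x)^2+\phi_\perp(x_\perp).$$

For $\lambda=0$, the map splits, and $f$ is a Gaussian factor. For $\lambda>0$, equation (3) factorizes. Given $X_0=x$, the coordinate $f\cdot X_1$ has law $\mathcal N(c\,f\cdot x,\lambda c)$. It is independent of the other coordinates, whose conditional law depends only on $x_\perp$. Averaging over $X_0$ shows that $f$ is a Gaussian factor.

If $\Sigma=I$, equation (2) puts the eigenvalues of $M$ in $[0,c]$. The remaining claims follow from the product structure and the criterion just proved, applied to $\nu$. □

### A.2 Gaussian channels

**Lemma A.1 (Differentiation).** *Let $\Xi$ have all moments, let $N$ be an independent standard Gaussian, and put $Y=L_\alpha\Xi+N$. Suppose that the matrix $L_\alpha$ and the coefficients of polynomials $h_1,\dots,h_q$ in $(\Xi,N)$ are smooth in a parameter $\alpha$. Then $\mathbb E\prod_i\mathbb E[h_i\mid Y]$ is smooth in $\alpha$ and can be differentiated under the integral over $y$.*

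*Proof.* Let $\varphi$ and $p_\alpha$ be the densities of $N$ and $Y$. Since

$$p_\alpha(y)\,\mathbb E[h\mid Y=y]=\mathbb E\big[h(\Xi,y-L_\alpha\Xi)\,\varphi(y-L_\alpha\Xi)\big],$$

the derivative of this expression is $p_\alpha(y)\,\mathbb E[h^\sharp\mid Y=y]$, where

$$h^\sharp=\partial_\alpha h+(hN-\nabla_Nh)\cdot(\partial_\alpha L_\alpha)\Xi.\tag{4}$$

The choice $h=1$ gives the derivative of $p_\alpha$. Every derivative of $p_\alpha\prod_i\mathbb E[h_i\mid Y=y]$ is thus a finite sum of terms of the same form. Hölder's and Jensen's inequalities bound their $L^1(dy)$ norms locally uniformly in $\alpha$. Fubini's theorem completes the proof. □

Write $\xi_t=A^\top X_t/\sigma_t$ and $\rho_t=A^\top R_t$. These are defined for all real $t$, since $\sigma_t^2\ge1/2$, and their joint law does not depend on $d$. For a $k\times k$ matrix $H\succeq0$, set $V_t=H^{1/2}\xi_t+N$ and

$$F_t(H)=\mathbb E\big\|\mathbb E[\rho_t\mid V_t]\big\|^2,\qquad \Gamma_t(H)=\mathbb E\big[\mathrm{Cov}(\xi_t,\rho_t\mid V_t)\,\mathrm{Cov}(\rho_t,\xi_t\mid V_t)\big].$$

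By Lemma A.1, $\Gamma_t(H)\succeq0$ is jointly continuous in $(t,H)$.

**Lemma A.2.** *On the positive semidefinite cone, $dF_t=\operatorname{tr}(\Gamma_t\,dH)$.*

*Proof.* For $E\succeq0$, add the observation $dS_u=E^{1/2}\xi_t\,du+d\beta_u$, where $\beta$ is an independent Brownian motion. The observations up to time $u$ are equivalent to the channel with matrix $H+uE$. By the filtering equation (Fujisaki et al., 1972), the posterior mean of $\rho_t$ has differential $\mathrm{Cov}_u(\rho_t,\xi_t)E^{1/2}d\tilde\beta_u$. Here $\tilde\beta$ is the innovation Brownian motion and $\mathrm{Cov}_u$ is the posterior covariance. Itô's isometry gives

$$F_t(H+E)-F_t(H)=\int_0^1\operatorname{tr}\big(\Gamma_t(H+uE)E\big)\,du.$$

For general $H'\succeq0$, compare both $H$ and $H'$ with $H+\|H'-H\|I$, and use continuity of $\Gamma_t$. □

### A.3 The overlap dynamics

Let $B=A^\top W$, $Q=BB^\top$ and $a=1+\tau^2$. Then $\mathrm{err}(W)=\operatorname{tr}(I-Q)$.

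By the product structure, $A_\perp^\top R_t$ is centered and independent of $(X_t,\zeta)$. Thus $g=A\,\mathbb E[\rho_t\mid Y_t]$. Also, $Y_t$ equals $B^\top\xi_t$ plus Gaussian noise that has covariance $aI-B^\top B$ and is independent of $(\xi_0,\xi_1)$. The statistic $B(aI-B^\top B)^{-1}Y_t$ is sufficient and has the form $H\xi_t+H^{1/2}N$, where

$$H=Q(aI-Q)^{-1},\qquad 0\preceq H\preceq\tau^{-2}I.$$

Consequently $\mathcal J=\mathrm{const}-\frac12\int F_t(H)\,d\mu$. Since $dH=a^{-1}(I+H)\,dQ\,(I+H)$, Lemma A.2 gives

$$d\mathcal J=-\tfrac12\operatorname{tr}(G\,dQ),\qquad G(Q)=\frac1a(I+H)\Big(\int\Gamma_t(H)\,d\mu\Big)(I+H).\tag{5}$$

The loss is smooth by Lemma A.1, so its gradient flow exists for all $s$. It is $\dot W=P^\perp AGA^\top W$. Hence $\dot Q=(I-Q)GQ+QG(I-Q)$, and

$$\tfrac d{ds}\log\det Q=2\operatorname{tr}((I-Q)G),\tag{6}$$

$$\tfrac d{ds}\operatorname{tr}(Q^{-1}-I)=-2\operatorname{tr}((Q^{-1}-I)G),\tag{7}$$

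$$\tfrac d{ds}\operatorname{tr}Q\le2\|G\|\operatorname{tr}Q.\tag{8}$$

By (6), an invertible $Q$ stays invertible.

**Initialization.** With probability at least $1-\delta$,

$$\operatorname{tr}Q_0\le\frac{2kp}{\delta d},\qquad \operatorname{tr}Q_0^{-1}\le\frac{64\,dpk^3}{\delta^3}.\tag{9}$$

The first bound fails with probability at most $\delta/2$, since $\mathbb E\operatorname{tr}Q_0=kp/d$.

For the second, write $W_0=Z(Z^\top Z)^{-1/2}$ with $Z$ a standard Gaussian matrix. If $Z_1$ consists of the first $k$ columns of $A^\top Z$, then $Q_0\succeq Z_1Z_1^\top/\|Z\|_F^2$. Except with probability $\delta/4$, we have $\|Z\|_F^2\le4dp/\delta$. Further, $\|Z_1^{-1}\|_F^2=\sum_ir_i^{-2}$, where $r_i$ is the distance from row $i$ to the span of the other rows. Each $r_i$ is the absolute value of a standard Gaussian. All of them exceed $\delta/(4k)$ except with probability $\delta/4$, which proves (9).

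### A.4 Absence of degenerate directions under OT

**Lemma A.3.** *Suppose $\lambda<\infty$, $\nu$ is irreducible and $\mu$ has infinite support. Then $\int\Gamma_t(H)\,d\mu\succ0$ for every $H\succeq0$.*

*Proof.* In this proof, $\phi$, $M$ and $\Sigma$ refer to the $k$-dimensional problem. Suppose $u\ne0$ is a null vector. By continuity,

$$\mathrm{Cov}(\rho_t,\ u\cdot\xi_t\mid V_t=y)=0\tag{10}$$

for all $y$ and all $t$ in the support of $\mu$.

**Continuation in flow time.** The vectors $\xi_t,\rho_t$ are linear in $(\xi_0,\xi_1)$, with coefficients holomorphic near $[-1,2]$. For complex $t$, the Gaussian kernel at $y-H^{1/2}\xi_t$ has modulus at most $\exp(\|H^{1/2}\operatorname{Im}\xi_t\|^2/2)$. In a thin neighborhood of $[-1,2]$, sub-Gaussianity gives an integrable bound for this quantity times any fixed polynomial.

For each $y$, the left side of (10) is therefore real analytic in $t$. The support of $\mu$ has an accumulation point, so (10) holds throughout $[-1,2]$.

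**The value at zero.** Put $f=(I+H)^{-1}u$, and rescale $u$ so that $\|f\|=1$. Define

$$Z_t=u\cdot\xi_t-f\cdot H^{1/2}V_t=f\cdot\xi_t-f\cdot H^{1/2}N.$$

The variables $Z_0$ and $V_0$ are jointly Gaussian and uncorrelated. Thus $\mathbb E[Z_0\mid V_0]=0$, and (10) gives $\mathbb E[h(V_0)\rho_0Z_0]=0$ for every polynomial $h$.

We have $\rho_0=\xi_1-c\xi_0$, so $\mathbb E[\rho_0\mid\xi_0]=\nabla\psi(\xi_0)$ with $\psi=\phi-c\|\cdot\|^2/2$. Let $\bar h(x)=\mathbb Eh(H^{1/2}x+N)$. Write $\partial_f^*=f\cdot x-\partial_f$ for the Gaussian adjoint of $\partial_f$. Integrating by parts in $N$ gives

$$\mathbb E\big[\nabla\psi(\xi_0)\,\partial_f^*\bar h(\xi_0)\big]=0.\tag{11}$$

The choice $h=1$ yields $Mf=cf$.

The operators $\partial_v^*$ and $\partial_f^*$ commute, and $\psi$ lies in the Gaussian Sobolev space $H^1$. Hence (11) also gives

$$\mathbb E[\partial_f\psi\ \partial_v^*\bar h]=\mathbb E[\partial_v\psi\ \partial_f^*\bar h]=0\quad\text{for all }v.$$

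Let $\Pi$ project onto the range of $H$. As $h$ varies, $\bar h$ ranges over all polynomials in $\Pi x$. For $v$ in that range, the functions $\partial_v^*\bar h$ span all Hermite polynomials in $\Pi x$ of positive degree. Since $\mathbb E\rho_0=0$, it follows that $\mathbb E[f\cdot\rho_0\mid\Pi\xi_0]=0$. In particular, $\mathbb E[f\cdot\rho_0\mid V_0]=0$.

**The derivative at zero.** The functions

$$t\mapsto\big\|\mathbb E[f\cdot\rho_t\mid V_t]\big\|_2^2,\qquad t\mapsto\big\|\mathbb E[Z_t\mid V_t]\big\|_2^2$$

are nonnegative, vanish at zero, and are smooth on both sides of zero by Lemma A.1. Both are therefore $O(t^2)$. Equation (10) and Cauchy–Schwarz give

$$\mathbb E[(f\cdot\rho_t)(f\cdot\xi_t)]=\mathbb E[(f\cdot\rho_t)Z_t]=O(t^2).\tag{12}$$

We can also compute the left side. Put $b=f^\top\Sigma f-1$. Since $Mf=cf$, the variance of $f\cdot A^\top X_t$ is $q_t=\sigma_t^2+bt^2$. Thus

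$$\sigma_t\,\mathbb E[(f\cdot\rho_t)(f\cdot\xi_t)]=\tfrac12q_t'-\ell_tq_t=b\,(t-\ell_tt^2).$$

Comparison with (12) forces $b=0$. By Proposition 1, $f$ is a Gaussian factor, contradicting irreducibility. □

### A.5 Proof of Theorem 1(a) and (b)

Work on the event (9).

**OT coupling.** The set $0\preceq Q\preceq I$ is compact. Lemma A.3 therefore gives $g_-I\preceq G\preceq g_+I$, with positive constants independent of $d$. By (7),

$$\mathrm{err}(W_s)\le\operatorname{tr}(Q_s^{-1}-I)\le e^{-2g_-s}\operatorname{tr}Q_0^{-1}.$$

This proves the upper bounds. Similarly,

$$\operatorname{tr}(Q_s^{-1}-I)\ge e^{-2g_+s}\big(1/\operatorname{tr}Q_0-k\big).$$

At $s=T_\theta$, the left side is at most $\theta/(1-\theta)$. This proves the lower bound.

**Independent coupling.** Fix $D\succeq0$ with $\|D\|\le1$, and observe $\alpha D\xi_t+N=y$. The posterior tilts the prior by $\exp(\alpha\,y\cdot D\xi_t-\alpha^2\|D\xi_t\|^2/2)$.

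The $i$th derivative at $\alpha=0$ of the posterior covariance of $\rho_t$ and $\xi_t$ depends only on joint moments of degree at most $i+2$. For $i\le m-3$, these agree with the moments for a standard Gaussian target. In that case $\rho_t$ and $\xi_t$ are independent, so the derivatives vanish.

By Lemma A.1, all derivatives of $\operatorname{tr}\Gamma_t(\alpha^2D^2)$ of order below $2(m-2)$ vanish at zero. The derivative of order $2(m-2)$ is bounded uniformly in $D$, $t\in[0,1]$ and $|\alpha|\le1/\tau$. Taylor's theorem gives $\|\Gamma_t(H)\|=O(\|H\|^{m-2})$, and hence $\|G\|=O(\|Q\|^{m-2})$.

By (8), $q=\operatorname{tr}Q$ satisfies $\dot q\le C_0q^{m-1}$. Thus $q^{-(m-2)}$ decreases at a bounded rate. It starts at order at least $d^{m-2}$, and is at most $(1-\theta)^{-(m-2)}$ at time $T_\theta$. □

## B Sampling and Uniform Bounds

### B.1 The sampling ODE

Let $P_W$ be the law of $WW^\top X_1+P^\perp Z$, with $Z$ an independent standard Gaussian. Set $\mathcal D(W)=\mathcal W_2(P_W,P_1)$. Suppose $P'$ is any law with an independent standard Gaussian component on $\mathrm{span}(W)^\perp$. Projection onto $\mathrm{span}(W)$ gives $\mathcal W_2(P',P_W)\le\mathcal W_2(P',P_1)$, so

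$$\mathcal D(W)\le2\,\mathcal W_2(P',P_1).\tag{13}$$

**Lemma B.1.** *The sampling ODE exists almost surely, and*

$$\mathcal W_2(\widehat P_W,P_1)\le2\tau\sqrt p+\mathcal D(W)+\int_0^1\frac{\|P^\perp g(Y_t,t)\|_2}{\sigma_t}\,dt.\tag{14}$$

*Proof.* The variable $y_t=W^\top x_t/\sigma_t+\tau\zeta$ solves the closed equation $y_t'=W^\top g(y_t,t)/\sigma_t$. Since $Y_t'=W^\top R_t/\sigma_t$, its vector field is $\mathbb E[Y_t'\mid Y_t=y]$. The laws of $Y_t$ solve the continuity equation for this field.

A narrowly continuous solution of a continuity equation is transported by an almost everywhere global flow, provided the field is locally bounded and locally Lipschitz uniformly in time, and is integrable against the solution (Ambrosio et al., 2008, Proposition 8.1.8). Gaussian smoothing and Jensen's inequality give these conditions. Hence $y_t$ has the law of $Y_t$.

The path $(y_t)$ is independent of $P^\perp x_0$, and

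$$x_1=W(y_1-\tau\zeta)+P^\perp x_0+\int_0^1P^\perp g(y_t,t)\,\frac{dt}{\sigma_t}.$$

The law of $Wy_1+P^\perp x_0$ is within $\tau\sqrt p$ of $P_W$. The triangle inequality proves (14). □

*Proof of Theorem 1(c).* Let $\vartheta_i$ be the principal angles from $\mathrm{span}(A)$ to $\mathrm{span}(W)$. Rotating in the corresponding planes gives an orthogonal $O$ that maps the first space into the second, with

$$\|O-I\|_F^2=4\sum_i(1-\cos\vartheta_i)\le4\,\mathrm{err}(W).$$

Apply (13) to the law of $OX_1$ and use $\Sigma\preceq K^2I$. This yields

$$\mathcal D(W)\le4K\sqrt{\mathrm{err}(W)}.\tag{15}$$

Finally, $\|P^\perp g\|_2\le\|P^\perp A\|\,\|\rho_t\|_2\le CK\sqrt{k\,\mathrm{err}(W)}$. Substitute both bounds into (14). □

### B.2 From small displacement to weak dependence

In this subsection $\lambda=0$ and $\Sigma=I$. Thus $\mathbb E[UU^\top]=2\Delta$ and $\mathbb E\|U\|^2\le2k$. Define

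$$\eta=\mathbb E\|P^\perp U\|^2=2\operatorname{tr}(\Delta_A(I-Q)),\qquad \omega=\mathbb E\big\|W^\top U-\mathbb E[W^\top U\mid W^\top X_0]\big\|^2.$$

**Lemma B.2.** *If $\eta\le1$, then*

$$\omega\le CpK^2\eta^{1/6},\qquad\mathcal D(W)\le2\sqrt{\eta+\omega}.$$

*For uniform $\mu$ and every $t_1\in(0,1/2)$,*

$$2\mathcal J(W)\le4kt_1+\eta+4(\omega+p\tau^2)/t_1^2.$$

*Proof.* For a unit vector $u$, write $D_h\phi(x)=(\phi(x+hu)-\phi(x))/h$. By convexity, $D_h\phi(x)$ lies between $\partial_u\phi(x)$ and $\partial_u\phi(x+hu)$. The difference of these derivatives has a fixed sign. A Gaussian change of variables therefore gives, for $0<|h|\le1$,

$$\|D_h\phi-\partial_u\phi\|_1\le\big|\mathbb E[\partial_u\phi(X_0)(e^{hu\cdot X_0-h^2/2}-1)]\big|\le\sqrt{e^{h^2}-1}\le2|h|.\tag{16}$$

Use coordinates $x=(y,z)$ on $\mathrm{span}(W)$ and its complement. Let $\psi=\phi-\|x\|^2/2$ and $\chi=\psi-\mathbb E[\psi\mid y]$. The Gaussian Poincaré inequality in $z$ gives $\|\chi\|_2\le\sqrt\eta$.

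For $u\in\mathrm{span}(W)$ and $h\in(0,1]$, we have $D_h\chi=D_h\phi-\mathbb E[D_h\phi\mid y]$. The same change of variables gives $\|D_h\chi\|_1\le3\sqrt\eta/h$. Hence

$$\big\|u\cdot U-\mathbb E[u\cdot U\mid y]\big\|_1\le4h+3\sqrt\eta/h.$$

Take $h=\eta^{1/4}$, or let $h\downarrow0$ if $\eta=0$. The $L^4$ norm of this variable is at most $CK$. Apply

$$\|Z\|_2^2\le\|Z\|_1^{2/3}\|Z\|_4^{4/3}\tag{17}$$

and sum over the columns of $W$ to bound $\omega$.

Let $\bar T(y)=\mathbb E[\nabla_y\phi(y,z)\mid y]$. The vector $(\bar T(y),z)$ is at squared $L^2$ distance $\omega+\eta$ from $X_1$. Equation (13) gives the bound on $\mathcal D$.

The map $\bar T$ is monotone on a set of full measure. Put $\bar y_t=(1-t)y+t\bar T(y)$ and $\bar U=\bar T(y)-y$. For two points in this set and $t\in[t_1,1-t_1]$, monotonicity gives

$$\|\bar U-\bar U'\|^2\le\|y-y'\|^2+\|\bar T(y)-\bar T(y')\|^2\le t_1^{-2}\|\bar y_t-\bar y_t'\|^2.$$

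By Kirszbraun's theorem, $\bar U=h_t(\bar y_t)$ for a $t_1^{-1}$-Lipschitz map $h_t$ on $\mathbb R^p$. Also $\mathbb E\|Y_t-\bar y_t\|^2\le\omega+p\tau^2$. The head $Wh_t$ thus has squared error at most $\eta+2\omega+2(\omega+p\tau^2)/t_1^2$. At the remaining times, the zero head has squared error at most $2k$. The optimal head does at least as well. □

### B.3 Proof of Theorem 2

**OT coupling.** Take $t_1=\epsilon^2/(8k)$. Choose $\tau$ and $\eta_*$ to be sufficiently large fixed powers of $\epsilon/(Kp)$. Since $\|P^\perp g\|_2\le\sqrt\eta$, Lemmas B.1 and B.2 give both conclusions whenever $\eta\le\eta_*$. It remains to bound the time spent with $\eta>\eta_*$.

Define

$$\Psi_t=\mathbb E\,\mathrm{Cov}(\rho_t,\xi_t\mid V_t),\qquad b_t=\|\Psi_t(I+H)(I-Q)^{1/2}\|_F.$$

By (5) and Jensen's inequality, $\operatorname{tr}((I-Q)G)\ge\frac12\int_0^1b_t^2\,dt$. Gaussian conditioning gives $\Psi_0=-\Delta_A(I+H)^{-1}$. Hence

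$$\frac{\eta}{2\sqrt k}\le b_0=\|\Delta_A(I-Q)^{1/2}\|_F\le\sqrt k.$$

Here $\rho_t=\xi_1-\xi_0=\partial_t\xi_t$, and $\|N\cdot H^{1/2}\rho_t\|_4\le CK\sqrt k/\tau$. Formula (4) and Hölder's inequality bound each entry of $\partial_t\Psi_t$ by $CK^3\sqrt k/\tau$. Thus $b_t$ is $\Lambda$-Lipschitz, with $\Lambda=CK^3k^{3/2}\tau^{-3}\ge b_0$.

Integrating over $[0,b_0/(2\Lambda)]$ and using (6), we obtain

$$\frac d{ds}\log\det Q\ \ge\ \frac{b_0^3}{8\Lambda}\ \ge\ \frac{\eta^3}{64k^{3/2}\Lambda}.$$

On the event (9), the total increase of $\log\det Q$ is at most $k\log(64dpk^3/\delta^3)$. The set of times with $\eta>\eta_*$ therefore has the claimed measure.

**Independent coupling.** Let $\nu$ be the $j$-point Gauss–Hermite quadrature law. It matches the Gaussian moments through degree $2j-1$. The quadrature underestimates the integral of $e^{ux}$, whose derivative of order $2j$ is nonnegative. Thus $K=1$ is admissible.

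By Theorem 1(b) with $m=2j$ and $\theta=1/2$, we have $Q_s<1/2$ for $s<c_0d^{2j-2}$. The formula for $x_1$ in Lemma B.1 shows that $A^\top x_1$ contains an independent Gaussian summand of variance $1-Q_s>1/2$. Its density is therefore at most one.

At least half of its mass lies at distance at least $1/(4j)$ from the $j$ atoms of $\nu$. Consequently $\mathcal W_2(\widehat P_{W_s},P_1)\ge1/(6j)>\epsilon$. □

## C Proof of Theorem 3

**Nearly optimal couplings.** In case (b), let $\kappa\le1$ be the excess cost, and let $\phi$ be the Brenier potential. The Fenchel gap

$$Z=\phi(X_0)+\phi^*(X_1)-X_0\cdot X_1\ge0$$

has mean $\kappa/2$. For a unit vector $u$ and $h\in(0,1]$, Fenchel's inequality gives

$$D_{-h}\phi(X_0)-Z/h\le u\cdot X_1\le D_h\phi(X_0)+Z/h.$$

By (16), $\|u\cdot(X_1-\nabla\phi(X_0))\|_1\le4h+\kappa/(2h)$. Optimizing $h$ and applying (17) bounds the $L^2$ norm by $CK\kappa^{1/6}$. The cross-covariance is therefore within $CK\kappa^{1/6}$ of its OT value in operator norm. In case (a), set $\kappa=0$.

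**The first stage.** We have $R_1=cX_1-X_0$, so $\mathbb E[R_1X_1^\top]=\Delta$ under $\pi_\lambda$. Let $\widehat S$ and $\widehat D$ be the empirical means of $X_1X_1^\top$ and $R_1X_1^\top$.

The pair $(X_0,X_1)$ is $CK$-sub-Gaussian. For $n\ge d$, its empirical second-moment matrix has operator-norm error at most $CK^2\sqrt{d/n}$ with probability $0.99$ (Vershynin, 2012, Remark 5.40). On that event,

$$\|\widehat S-I\|,\ \|\widehat D-\Delta\|\le\beta:=CK^2\sqrt{d/n}+CK\kappa^{1/6}.$$

The hypotheses ensure $\beta\le1/2$. If $\widehat L$ is the rank-constrained least-squares solution, then $\widehat L\widehat S^{1/2}$ is a best rank-$p$ approximation of $\widehat D\widehat S^{-1/2}$. The latter is within $C\beta$ of $\Delta$, which has rank at most $p$. Its $(p+1)$st singular value is thus at most $C\beta$, and $\|\widehat L-\Delta\|\le C\beta$. Since $\widehat LP^\perp=0$,

$$\|\Delta P^\perp\|\le C\beta.$$

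In case (a), this gives $\mathrm{err}(W)\le Ck\beta^2/\gamma^2$, and we apply (15). In case (b), it gives $\eta\le Ck\beta$ for the exact OT coupling, and we apply Lemma B.2. In either case, the hypotheses imply $\mathcal D(W)\le\epsilon/2$.

**The second stage.** Condition on $W$. Let $\widehat p_t$ be the empirical law of $W^\top X_t/\sigma_t$ on the second sample, convolved with $\mathcal N(0,\tau^2I)$. The fitted head is the conditional mean of $WW^\top R_t$ under this smoothed empirical law. It is smooth and bounded. As in Lemma B.1, its flow $\Phi$ on $\mathbb R^p$ sends $\widehat p_0$ exactly to $\widehat p_1$.

The sampler instead starts $y_0$ from $p_0=\mathcal N(0,aI_p)$. A Gaussian integral gives

$$\mathbb E\,\chi^2(\widehat p_0\,\|\,p_0)=\frac{(a/\tau^2)^p-1}{n}.$$

With probability $0.98$, both of the following hold:

- $\mathrm{TV}(\widehat p_0,p_0)\le C\sqrt{(2/\tau^2)^p/n}$.
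- All projected sample endpoints have norm at most $CK\sqrt{p+\log n}$.

The second bound also gives $\|\Phi(y)-y\|\le CK\sqrt{p+\log n}$ for every $y$. Couple the two initial laws maximally, and apply Cauchy–Schwarz on the event that the initial points differ. This yields

$$\mathcal W_2^2(\Phi_\#p_0,\widehat p_1)\le CK^2(p+\log n)\big((2/\tau^2)^p/n\big)^{1/4}\le(\epsilon/8)^2.$$

Finally, the empirical law of $W^\top X_1$ is within $\epsilon/8$ of its population law with probability $0.99$. To see this, truncate and round to a grid of diameter $L\le(Kp/\epsilon)^C$ with $J\le(Kp/\epsilon)^{Cp}$ points. Sub-Gaussianity lets us make the $L^2$ rounding error a sufficiently small multiple of $\epsilon$. The rounded laws have expected total variation distance at most $\sqrt{J/n}$, and hence expected squared Wasserstein distance at most $L^2\sqrt{J/n}$. Markov's inequality proves the claim for the stated $n$.

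The output is $W(\Phi(y_0)-\tau\zeta)+P^\perp x_0$, and its two summands are independent. Therefore

$$\mathcal W_2(\widehat P,P_1)\le\mathcal D(W)+2\tau\sqrt p+\epsilon/8+\epsilon/8\le\epsilon.\qquad\square$$
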